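# Separable convex integer optimization with side constraints and multiway apportionment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaffke and Pukelsheim (2007) proved strong duality for separable convex integer minimization under totally unimodular equations. We extend their theorem to problems with arbitrarily many additional real linear equations, assuming that the continuous relaxation is feasible. There is an integer point which satisfies the Lagrangian optimality condition and the unimodular equations exactly, and whose cost does not exceed the dual maximum. It misses each side constraint by at most an absolute constant times the largest Euclidean norm of the image of an elementary sign vector under the side matrix.

For matrix apportionment problems this norm may be replaced by the largest column norm of the side matrix, provided that the column sums may move by one seat. The row sums stay exact, and the one seat cannot be dispensed with. For $d$-way apportionment with cell bounds, the smallest common tolerance for the marginals turns out to be of order $\sqrt d$, where the bound of Cembrano, Correa, and Verdugo (2022) is $d-2$. The main tool is a bound of Komlós type that survives the blocking of a fixed proportion of all directions. The results are existence statements, and the constants are large.

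**Short title:** Duality with side constraints.

**Key words.** Totally unimodular matrix – Elementary vector – Convex programming duality – Iterated rounding – Vector balancing – Multiway apportionment

## 1 Introduction

Let $E$ be a nonempty finite set and $\mu\in\mathbb Z^E$ a nonnegative vector. For each $e\in E$ let $f_e$ be a convex function on $[0,\mu_e]$ which is linear between consecutive integers. We write $\Delta f_e(n)=f_e(n)-f_e(n-1)$ for $1\le n\le\mu_e$, and put $\Delta f_e(0)=-\infty$ and $\Delta f_e(\mu_e+1)=+\infty$.

Two groups of equations will be imposed. The first is given by a $V\times E$ matrix $A$ with entries in $\{-1,0,+1\}$ and a vector $b\in\mathbb Z^V$. The second, the *side constraints*, is given by an arbitrary real $I\times E$ matrix $B$ and a vector $c\in\mathbb R^I$. The finite sets $V$ and $I$ may be empty. The problem is to

$$\text{minimize}\quad F(x)=\sum_{e\in E}f_e(x_e)\quad\text{over } x\in\mathbb Z^E \tag{1.1}$$

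$$\text{subject to}\quad 0\le x\le\mu,\quad Ax=b,\quad Bx=c. \tag{1.2}$$

Throughout, (1.2) is assumed to have a *real* solution. Let a prime denote transposition. An integer point $x$ with $0\le x\le\mu$ satisfies the *multiplier condition* for $(\lambda,\eta)\in\mathbb R^V\times\mathbb R^I$ if

$$\Delta f_e(x_e)\le y_e\le\Delta f_e(x_e+1)\quad\forall\,e\in E,\qquad\text{where } y=A'\lambda+B'\eta. \tag{1.3}$$

Suppose that $A$ is totally unimodular and that there are no side constraints. Then some feasible integer point satisfies (1.3) for suitable multipliers, and there is no duality gap (Gaffke and Pukelsheim (2007, Theorems 2.3 and 4.2)). A single side constraint can destroy this conclusion. We ask how far the right hand sides have to be moved in order to restore it. Two instances will guide us.

**Matrix apportionment problem with side constraints**

Here $E$ is a set of cells of a rectangular table, and $Ax=b$ prescribes the row sums and the column sums, say the seats of the districts and of the parties. The equations $Bx=c$ express further targets, such as the numbers of seats going to various groups of cells. These groups may overlap. □

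**Multiway apportionment problem**

Here $E\subseteq V_1\times\dots\times V_d$, for disjoint finite sets $V_1,\dots,V_d$. Integer marginals are prescribed in each of the $d$ directions,

$$\sum_{e\in E\,:\,e_l=v}x_e=b_v\qquad(v\in V_l,\ 1\le l\le d). \tag{1.4}$$

A divisor method with signposts $0<s(1)<s(2)<\dots$ and weights $w_e>0$ corresponds to $\Delta f_e(n)=\log(s(n)/w_e)$. Condition (1.3) then says that $x_e$ is obtained by scaling $w_e$ with one factor for each direction, rounding, and capping at $\mu_e$.

We call a vector $(u_1,\dots,u_d)$ of nonnegative integers *attainable* if the following holds for every $d$-way instance with a real feasible point, whatever the convex functions $f_e$. There is an integer point $0\le x\le\mu$ which satisfies the multiplier condition for some multipliers, and which misses each marginal of direction $l$ by at most $u_l$. The theorem of Gaffke and Pukelsheim shows that $(0,0)$ is attainable, in line with Balinski and Demange (1989). □

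Exact duality has been carried over to integral box-TDI polyhedra by Frank and Murota (2022), and to integrally convex functions by Murota and Tamura (2022). Neither class is closed under the addition of side constraints. For multiway divisor methods, Cembrano, Correa, and Verdugo (2022) obtained the sufficient condition

$$\sum_{l=1}^d\frac1{u_l+2}\le1 \tag{1.5}$$

by iterated rounding in the manner of Beck and Fiala (1981); see Cembrano, Moraga, and Verdugo (2025) for refinements. Condition (1.5) calls for tolerances which grow linearly with $d$. Bansal (2019) showed that an iterated rounding procedure which leaves a fixed proportion of all directions free can be equipped with tail bounds for linear functions. A union bound then gives a tolerance which grows with the number of side constraints. Guo, Fang, and Lu (2026a, 2026b) proved the Komlós conjecture. This gives a tolerance independent of that number, in the setting where no equation has to be kept exactly or to within a prescribed small integer.

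We combine the two kinds of guarantee. Section 2 introduces flexible sets, which describe the freedom left by the equations $Ax=b$. Section 3 proves a bound of Komlós type on every flexible set, with the optimal order of dependence on the flexibility. Section 4 contains the main result, Theorem 4.2. It extends the duality theorem to side constraints, both for totally unimodular and for sparse matrices $A$. In Section 5 we apply it to matrix apportionment, with exact row sums and with column sums correct to within one seat. Section 6 shows that attainability is governed, up to a constant factor, by the sum of the $(u_l+1)^{-2}$.

Because of the size of our constants, the gain over (1.5) appears only for large $d$. Small cases such as $(0,1,1)$ are not decided here, and no claim is made about running times.

## 2 Flexible sets

For $x\in[0,1]^E$ let $S(x)=\{e\in E: 0<x_e<1\}$. For $S\subseteq E$ we identify $\mathbb R^S$ with the space of vectors in $\mathbb R^E$ which vanish outside $S$. A *rounding* of $x\in\mathbb R^E$ is an integer vector $z$ with $\lfloor x_e\rfloor\le z_e\le\lceil x_e\rceil$ for all $e$. The following notion is a geometric form of the slack assumption of Bansal (2019).

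**Definition 2.1** *Let $0<\delta\le1$. A compact set $\mathcal K\subseteq[0,1]^E$ is called $\delta$-flexible if for every $x\in\mathcal K$ there is a linear subspace $\mathcal W\subseteq\mathbb R^{S(x)}$, of dimension at least $\delta\,\#S(x)$, such that for each $h\in\mathcal W$ one has $x+th\in\mathcal K$ for all sufficiently small $|t|$.* □

Our main example comes from the counting argument behind (1.5).

**Lemma 2.2** *Let $0<\delta\le1$, and let $u_v$ $(v\in V)$ be nonnegative integers with*

$$\sum_{v\,:\,A_{ve}\ne0}\frac1{u_v+2}\le1-\delta\qquad\forall\,e\in E. \tag{2.1}$$

*Then there is a $\delta$-flexible set $\mathcal K$ which contains $\{x\in[0,1]^E:Ax=b\}$, and whose integer points $z$ satisfy $|(Az)_v-b_v|\le u_v$ for all $v\in V$.*

**Proof.** Call a row $v$ *settled* at $x\in[0,1]^E$ if $|(Az)_v-b_v|\le u_v$ for every rounding $z$ of $x$. Let $\mathcal K$ consist of all $x\in[0,1]^E$ such that each row $v$ is settled at $x$ or satisfies $(Ax)_v=b_v$. The points at which a given row is settled form a union of faces of the cube, so $\mathcal K$ is compact. Only the dimension condition remains to be checked.

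Let $x\in\mathcal K$, and let $v$ be unsettled at $x$, so that $(Ax)_v=b_v$. Let $k$ be the number of $e\in S(x)$ with $A_{ve}\ne0$. Then $k\ge1$, and every rounding $z$ satisfies $|(Az)_v-b_v|<k$. The left hand side is an integer, and it exceeds $u_v$ for some $z$. Hence $k\ge u_v+2$. The number of unsettled rows is therefore at most

$$\sum_{e\in S(x)}\ \sum_{v\,:\,A_{ve}\neq0}\frac1{u_v+2}\le(1-\delta)\,\#S(x).$$

Let $\mathcal W$ be the common nullspace of the unsettled rows within $\mathbb R^{S(x)}$. A small move in $\mathcal W$ keeps their equations. It also leaves the set of roundings unchanged, so the other rows stay settled. □

**Lemma 2.3** *The base polytope of a matroid on $E$ is $\frac12$-flexible.*

**Proof.** Let $x$ be a point of the polytope. The sets whose rank inequality is tight at $x$ are closed under union and intersection. So their indicator vectors are spanned by those of a maximal chain $\emptyset=U_0\subset\dots\subset U_p=E$ of tight sets. The components of $x$ have an integer sum over each $U_j\setminus U_{j-1}$. Thus each of these differences contains either no element or at least two elements of $S(x)$. Take for $\mathcal W$ the vectors of $\mathbb R^{S(x)}$ which sum to zero over each difference. □

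## 3 A rounding theorem

Denote the largest Euclidean norm of a column of $B$ by $\kappa(B)$, and the rows of $B$ by $B_i$. Up to Theorem 3.5 we fix a $\delta$-flexible set $\mathcal K$, a point $\xi\in\mathcal K$, and a matrix $B$ with $\kappa(B)\le1$. We shall construct a compact subset of $\mathcal K$ containing $\xi$, whose convex hull has only integer extreme points, and whose integer points $z$ satisfy $B_i(z-\xi)\le165/\delta$ for all $i$.

Several devices of the proof are borrowed. Controlling the largest eigenvalue of a weighted Gram matrix of squared entries is the idea of the spectral signing method of Guo, Fang, and Lu (2026b); see also Li (2026). Slacks corrected by an energy term occur in Bansal, Laddha, and Vempala (2022). The comparison of a quadratic form with its diagonal goes back to Bansal, Dadush, and Garg (2016). What we add is that the argument can be run inside any flexible set, without bias, and with an error of order $1/\delta$.

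We use the constants

$$R=\frac4\delta,\quad\varepsilon=\frac\delta{16},\quad\beta=\frac9{\sqrt\delta},\quad\gamma=\frac{43}{\sqrt\delta},\quad K=\frac{165}\delta,\quad\Lambda=\frac{4\delta}{25\gamma^4}. \tag{3.1}$$

For $i\in I$, $J\subseteq E$, and $x\in[0,1]^E$ let

$$N_i(J)=\sum_{e\in J}B_{ie}^2,\qquad\rho_i(J,x)=\Big(\sum_{e\in J}B_{ie}^2\big(1+x_e(1-x_e)\big)\Big)^{1/2}.$$

The function $\rho_i$ is concave in $x$ and nondecreasing in $J$, and

$$N_i(J)\le\rho_i(J,x)^2\le\tfrac54N_i(J). \tag{3.2}$$

Call $J$ *spread* for row $i$ if $0<B_{ie}^2\le\varepsilon N_i(J)$ for all $e\in J$. The empty set is spread, and so is a union of spread sets. Hence every $S\subseteq E$ has a largest spread subset $J_i(S)$, and this subset is nondecreasing in $S$. Define

$$T_i(S,x)=\beta\rho_i(J_i(S),x)+\sum_{e\in S\setminus J_i(S)}\big(\max\{B_{ie},0\}-B_{ie}x_e\big). \tag{3.3}$$

The summand belonging to $e$ lies between $0$ and $|B_{ie}|$.

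**Lemma 3.1** *We have $T_i(S,x)\le\beta\rho_i(S,x)$. Moreover, $T_i(\widetilde S,x)\le T_i(S,x)$ whenever $\widetilde S\subseteq S$.*

**Proof.** We first show, by induction on $\#J$, that

$$\beta\rho_i(J_i(J),x)+\sum_{e\in J\setminus J_i(J)}|B_{ie}|\le\beta\rho_i(J,x). \tag{3.4}$$

This is trivial if $J$ is spread. Otherwise there is an $e\in J$ with $B_{ie}=0$ or with $B_{ie}^2>\varepsilon N_i(J)$. No spread subset of $J$ contains $e$, so $J_i(J\setminus\{e\})=J_i(J)$. It suffices to show that deleting $e$ lowers $\beta\rho_i$ by at least $|B_{ie}|$. This is clear if $B_{ie}=0$. In the other case (3.2) gives

$$\rho_i(J,x)-\rho_i(J\setminus\{e\},x)\ge\frac{B_{ie}^2}{2\rho_i(J,x)}\ge|B_{ie}|\sqrt{\varepsilon/5},$$

and $\beta\sqrt{\varepsilon/5}=9/\sqrt{80}>1$. So (3.4) holds, and the choice $J=S$ gives the first assertion.

For the second, apply (3.4) to $J=J_i(S)\cap\widetilde S$. Then $J_i(J)=J_i(\widetilde S)$ and $\widetilde S\setminus J\subseteq S\setminus J_i(S)$. Therefore

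$$T_i(\widetilde S,x)\le\beta\rho_i(J,x)+\sum_{e\in\widetilde S\setminus J}\big(\max\{B_{ie},0\}-B_{ie}x_e\big)\le T_i(S,x).\qquad\square$$

Given $S\subseteq E$, call row $i$ *heavy* if $N_i(S)>R$, and *light* otherwise. A light row is *active* if $J_i(S)\ne\emptyset$. The *slack* of a light row is

$$\sigma_i=\sigma_i(S,x)=K-B_i(x-\xi)-T_i(S,x). \tag{3.5}$$

By (3.3), the slack does not depend on the components $x_e$ with $e\in S\setminus J_i(S)$.

Let $m_i\in\mathbb R^S$ have components $B_{ie}^2$ for $e\in J_i(S)$, and zero elsewhere. Let $\mathbf 1\in\mathbb R^S$ be the vector of ones. If all active rows have positive slack, we define the $S\times S$ matrix $M=M_0+M_1$ by

$$M_0=\sum_{i\text{ active}}\sigma_i^{-4}\,m_im_i',\qquad M_1=\frac\Lambda5\sum_{i\text{ heavy}}\operatorname{diag}\big(B_{ie}^2\big)_{e\in S}+\frac\Lambda{20\,\#E}\,\mathbf 1\mathbf 1'. \tag{3.6}$$

Both summands are positive semidefinite, and all entries of $M$ are positive. Since $\kappa(B)\le1$, no eigenvalue of $M_1$ exceeds $\Lambda/5+\Lambda/20=\Lambda/4$.

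**Definition 3.2** *A point $x\in\mathcal K$ is called $S$-admissible if $S(x)\subseteq S$ and the following three conditions hold.*

(a) *$B_i(x-\xi)=0$ for every heavy row $i$.*

(b) *$\sigma_i(S,x)\ge\gamma\rho_i(J_i(S),x)$ for every light row $i$.*

(c) *$q'Mq\le\Lambda\,q'q$ for all $q\in\mathbb R^S$.* □

Under (b), an active row has $\sigma_i\ge\gamma N_i(J_i(S))^{1/2}>0$. So $M$ is well defined and continuous on the set where (b) holds, and the $S$-admissible points form a compact set. As $M$ has positive entries, it is enough to verify (c) for $q\ge0$.

**Lemma 3.3** *The point $\xi$ is $E$-admissible. If $x$ is $S$-admissible and $S(x)\subseteq\widetilde S\subseteq S$, then $x$ is $\widetilde S$-admissible.*

**Proof.** Consider first any set $S$, any $x\in[0,1]^E$, and a row $i$ which is light for $S$ and satisfies $B_i(x-\xi)=0$. By (3.2) we have $\rho_i(S,x)\le\sqrt{5/\delta}$. Lemma 3.1 yields

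$$\sigma_i\ge\frac{165-9\sqrt5}\delta\ge\frac{144}\delta\ge\frac{43\sqrt5}\delta\ge\gamma\rho_i(J_i(S),x). \tag{3.7}$$

The Cauchy–Schwarz inequality, together with $144^4\ge125\cdot43^4$, then gives

$$\sigma_i^{-4}(m_i'q)^2\le\frac{\delta^4R}{144^4}\sum_{e\in S}B_{ie}^2q_e^2\le\frac\Lambda5\sum_{e\in S}B_{ie}^2q_e^2\qquad\forall\,q\in\mathbb R^S. \tag{3.8}$$

For $x=\xi$ and $S=E$, condition (a) is trivial and these estimates apply to all light rows. They give (b) and $q'Mq\le(\Lambda/4)\,q'q$. This proves the first assertion.

For the second, let $q\in\mathbb R^{\widetilde S}$ be nonnegative. We follow each row as $S$ is replaced by $\widetilde S$.

- A row which is heavy for $\widetilde S$ was heavy for $S$. It satisfies (a), and its contribution to $q'Mq$ is unchanged.
- A row which was light for $S$ stays light. Its slack does not decrease, by Lemma 3.1, while $J_i$ does not increase. So it satisfies (b), and its contribution to $q'Mq$ does not increase.
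- A row which turns from heavy to light satisfies $B_i(x-\xi)=0$. By (3.7) and (3.8), applied to $\widetilde S$, it satisfies (b), and its new contribution is at most the old one.

The last term in (3.6) contributes the same amount for both sets. Hence (c) is inherited too. □

**Lemma 3.4** *Let $x$ be $S$-admissible, where $S=S(x)\ne\emptyset$. Then there is a nonzero $h\in\mathbb R^S$ such that $x+th$ is $S$-admissible for all sufficiently small $|t|$.*

**Proof.** Put $n=\#S$, and abbreviate $J_i=J_i(S)$, $N_i=N_i(J_i)$, and $\rho_i=\rho_i(J_i,x)$. Dots denote derivatives along $x+th$ at $t=0$, with $S$ held fixed. First derivatives are linear in $h$.

Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $M$, and $q_1,\dots,q_n$ corresponding orthonormal eigenvectors. By Perron's theorem $\theta_1$ is simple, and we may take all components of $q_1$ to be positive.

**1.** Take a subspace $\mathcal W$ as in Definition 2.1. Let $\mathcal H$ consist of all $h\in\mathcal W$ which satisfy

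(i) $B_ih=0$ for every heavy row $i$;

(ii) $\dot\sigma_i-\gamma\dot\rho_i=0$ for every active row $i$ with $\sigma_i=\gamma\rho_i$;

(iii) $q_k'\dot Mq_1=0$ for every $k$ with $\theta_k>\Lambda/2$.

We claim that each of the three groups has at most $\delta n/4$ equations. For (i), this follows from $\sum_iN_i(S)\le n$ and $R=4/\delta$. For the other two we use (c) in the form

$$\sum_{i\text{ active}}\sigma_i^{-4}N_i^2=\mathbf 1'M_0\mathbf 1\le\Lambda n. \tag{3.9}$$

By (3.2), a row occurring in (ii) contributes at least $16/(25\gamma^4)=4\Lambda/\delta$ to this sum. This settles (ii). Since the sets $J_i$ are spread, (3.9) also gives

$$\operatorname{trace}M_0=\sum_{i\text{ active}}\sigma_i^{-4}\sum_{e\in J_i}B_{ie}^4\le\varepsilon\Lambda n.$$

If $\theta_k>\Lambda/2$, then by Weyl's inequality the $k$-th largest eigenvalue of $M_0$ exceeds $\Lambda/4$. This happens for at most $4\varepsilon n=\delta n/4$ indices $k$, which settles (iii). Consequently,

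$$\dim\mathcal H\ge\delta n/4>0. \tag{3.10}$$

**2.** Let $h\in\mathcal H$, and let $|t|$ be small. Then $x+th$ lies in $\mathcal K$, has $S(x+th)=S$, and satisfies (a).

It also satisfies (b). For a light row which is not active, both sides of (b) are constant in $t$. A strict inequality persists by continuity. For a row occurring in (ii), the function $\sigma_i-\gamma\rho_i$ is convex in $t$ and has value and derivative zero at $t=0$, so it is nonnegative.

If $\theta_1<\Lambda$, then (c) persists as well, and any nonzero $h\in\mathcal H$ will do. Assume from now on that $\theta_1=\Lambda$.

**3.** Being simple, the eigenvalue $\theta_1$ is a smooth function of $t$ near zero. For $h\in\mathcal H$, the standard perturbation formulas and (iii) give $\dot\theta_1=q_1'\dot Mq_1=0$ and

$$\ddot\theta_1=q_1'\ddot Mq_1+2\sum_{k\ge2}\frac{(q_k'\dot Mq_1)^2}{\Lambda-\theta_k}\le q_1'\ddot Mq_1+\frac4\Lambda\,\|\dot Mq_1\|_2^2.$$

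In the rest of the proof $i$ runs over the active rows. Put $p_i=\sigma_i^{-6}(m_i'q_1)^2>0$. Since $M_1$ does not depend on $t$,

$$q_1'\ddot Mq_1=\sum_ip_i\big(20\dot\sigma_i^2-4\sigma_i\ddot\sigma_i\big).$$

Let $Y$ be the matrix with columns $\sigma_i^{-2}m_i$. Then $YY'=M_0$, whose eigenvalues are at most $\Lambda$. Furthermore $\dot Mq_1=Ys$, where $s_i=-4\sigma_i^{-3}\dot\sigma_i\,m_i'q_1$. Hence $\|\dot Mq_1\|_2^2\le16\Lambda\sum_ip_i\dot\sigma_i^2$, and we arrive at

$$\ddot\theta_1\le\sum_ip_i\big(84\dot\sigma_i^2-4\sigma_i\ddot\sigma_i\big). \tag{3.11}$$

**4.** Differentiating (3.5) gives

$$\dot\sigma_i=-\sum_{e\in J_i}C_{ie}h_e,\qquad\text{where } C_{ie}=B_{ie}+\frac{\beta B_{ie}^2(1-2x_e)}{2\rho_i}.$$

For $e\in J_i$ we have $|B_{ie}|\le\sqrt\varepsilon\,\rho_i$. Since $\beta\sqrt\varepsilon/2=9/8$, it follows that $|C_{ie}|\le\frac{17}8|B_{ie}|$.

Differentiating $\rho_i^2$ twice gives $\rho_i\ddot\rho_i\le-\sum_{e\in J_i}B_{ie}^2h_e^2$. As $\ddot\sigma_i=-\beta\ddot\rho_i$, condition (b) yields

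$$\sigma_i\ddot\sigma_i\ge\beta\gamma\sum_{e\in J_i}B_{ie}^2h_e^2,\qquad\text{with }\beta\gamma=\frac{387}\delta.$$

So (3.11) implies

$$\ddot\theta_1\le84\,Q(h)-\frac{1548}\delta\,D(h), \tag{3.12}$$

where

$$Q(h)=\sum_ip_i\Big(\sum_{e\in J_i}C_{ie}h_e\Big)^2,\qquad D(h)=\sum_{e\in S}D_eh_e^2,\qquad D_e=\sum_{i\,:\,e\in J_i}p_iB_{ie}^2.$$

**5.** Suppose that $D(h)=0$ for some nonzero $h\in\mathcal H$. Then $h$ vanishes on $J_i$ for every active row $i$. So $M$ is constant along $x+th$, and we are done.

Otherwise $D$ is positive definite on $\mathcal H$. The form $Q$ involves only components with $D_e>0$. In the coordinates $\sqrt{D_e}\,h_e$ it is positive semidefinite with diagonal entries at most $(17/8)^2$, so its trace is at most $(17/8)^2n$. This trace bounds the sum of $Q$ over a basis of $\mathcal H$ which is orthonormal with respect to $D$. By (3.10), some member $h$ of that basis satisfies

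$$D(h)=1,\qquad Q(h)\le\Big(\frac{17}8\Big)^2\,\frac4\delta.$$

Now (3.12) gives $\ddot\theta_1\le(1517.25-1548)/\delta<0$. Since $\dot\theta_1=0$, condition (c) holds at $x+th$ for all small $|t|$. □

**Theorem 3.5** *Let $\mathcal K$ be a $\delta$-flexible set and $B$ any real $I\times E$ matrix. Every $\xi\in\mathcal K$ is a convex combination of roundings $z\in\mathcal K$ of $\xi$ which satisfy*

$$\|B(z-\xi)\|_\infty\le\frac{240}\delta\,\kappa(B).$$

**Proof.** Suppose first that $\kappa(B)\le1$. Let $\mathcal A$ be the set of points which are $S$-admissible for at least one $S$. It is compact. By Lemma 3.3 it contains $\xi$, and each $x\in\mathcal A$ is $S(x)$-admissible. By Lemma 3.4, every noninteger point of $\mathcal A$ is the midpoint of two other points of $\mathcal A$.

The extreme points of the convex hull of $\mathcal A$ belong to $\mathcal A$, so they are integer points. Hence $\xi$ is a convex combination, with positive coefficients, of points $z\in\mathcal A\cap\{0,1\}^E$. These points agree with $\xi$ outside $S(\xi)$, so they are roundings of $\xi$. Each of them is $\emptyset$-admissible, and condition (b) reads $B_i(z-\xi)\le K$ for all $i$.

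This covers the case $B=0$. For $B\ne0$, apply it to the matrix with rows $\pm B_i/(\sqrt2\,\kappa(B))$, and note that $165\sqrt2<240$. □

**Remark.** The order $1/\delta$ is optimal. The main diagonal of $[0,1]^n$ is $(1/n)$-flexible. If $\xi$ is its midpoint and $B$ is a single row of ones, then both integer points of the diagonal have error $n/2=1/(2\delta)$.

**Remark.** Consider a matroid and a family of subsets of $E$ in which each element occurs at most $t$ times. By Lemma 2.3 and Theorem 3.5, every fractional basis can be rounded to a basis, without increasing a given linear cost, so that its sum over each of the subsets changes by at most $480\sqrt t$. The corresponding two-sided bound of Király, Lau, and Singh (2012), which comes with an efficient algorithm, is $2t-1$.

## 4 The dual problem

Let $A$ be totally unimodular. An *elementary sign vector* of its nullspace $\mathcal N(A)$ is a nonzero vector of $\mathcal N(A)$ with minimal support and with components in $\{-1,0,+1\}$. Define

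$$\kappa(A,B)=\max\big\{\|Bz\|_2: z\text{ is an elementary sign vector of }\mathcal N(A)\big\},$$

with value zero if $\mathcal N(A)=\{0\}$ or $I=\emptyset$. The next lemma removes binary digits one at a time, a method used by Lovász, Spencer, and Vesztergombi (1986).

**Lemma 4.1** *Let $A$ be totally unimodular. Every point $\xi$ of the polytope $\mathcal P=\{x\in[0,1]^E:Ax=b\}$ is a convex combination of roundings $x\in\mathcal P$ of $\xi$ which satisfy $\|B(x-\xi)\|_\infty\le480\,\kappa(A,B)$.*

**Proof.** Suppose first that $2^k\xi$ is an integer vector for some $k\ge1$. Let $\chi$ be the indicator vector of its odd components. Then $A\chi\equiv2^kb\equiv0$ modulo $2$. The system $0\le x\le\chi$, $Ax=A\chi/2$ has the real solution $\chi/2$. By total unimodularity it has an integer solution $\bar x$ (cf. Schrijver (1999, Theorem 19.3)). So $z=2\bar x-\chi$ lies in $\mathcal N(A)$, and $|z_e|=\chi_e$ for all $e$.

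For every nonzero vector of $\mathcal N(A)$ there is a vector of minimal support in $\mathcal N(A)\setminus\{0\}$ conforming to it in sign (Rockafellar (1969)). The latter can be scaled to an elementary sign vector (Gaffke and Pukelsheim (2007, Lemma 2.1)). By repeated subtraction, $z$ is a sum of elementary sign vectors $z^1,\dots,z^p$ with disjoint supports.

Apply Theorem 3.5 to the $1$-flexible set $[0,1]^p$, its center, and the matrix with columns $Bz^1,\dots,Bz^p$. It provides signs such that $\widetilde z=\sum_j\pm z^j$ satisfies

$$\|B\widetilde z\|_\infty\le480\,\kappa(A,B). \tag{4.1}$$

(If $\chi=0$, take $\widetilde z=0$.) The two points $\xi\pm2^{-k}\widetilde z$ lie in $\mathcal P$ and have midpoint $\xi$. Their components are multiples of $2^{-(k-1)}$. We repeat this step until integer points are reached. The accumulated error is at most $480\,\kappa(A,B)\sum_{j=1}^k2^{-j}$, which proves the assertion for dyadic $\xi$.

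The vertices of $\mathcal P$ are integer points, so the dyadic points are dense in $\mathcal P$. Approximate a general $\xi$ by such points. Pass to a subsequence along which the coefficients of the finitely many integer points of $\mathcal P$ converge. Each point with a positive limiting coefficient is a rounding of $\xi$ and satisfies the required bound. □

Only the case $\delta=1$ of Theorem 3.5 was used in this proof, and that case is the Komlós bound. Guo, Fang, and Lu (2026a) show that vectors of Euclidean norm at most one have a signed sum of maximum norm at most $3\sqrt{2\pi}$. Inserting their result in (4.1) replaces $480$ by $3\sqrt{2\pi}$, in Lemma 4.1 and in part (a) below. Part (b) needs Theorem 3.5 for general $\delta$.

Let $g_e(t)=\max\{nt-f_e(n):n=0,1,\dots,\mu_e\}$. The *dual problem* is to maximize

$$G(\lambda,\eta)=b'\lambda+c'\eta-\sum_{e\in E}g_e(y_e),\qquad\text{where } y=A'\lambda+B'\eta,$$

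over all $(\lambda,\eta)\in\mathbb R^V\times\mathbb R^I$.

**Theorem 4.2** *Assume that* (1.2) *has a real solution. Then $G$ attains its maximum. Let $(\lambda^*,\eta^*)$ be any maximizer. In each of the following two cases there is an integer point $x^*$ with $0\le x^*\le\mu$ which satisfies the multiplier condition* (1.3) *for $(\lambda^*,\eta^*)$, has*

$$F(x^*)\le\max G,$$

*and meets the equations to the accuracy stated.*

(a) *If $A$ is totally unimodular:*

$$Ax^*=b,\qquad\|Bx^*-c\|_\infty\le480\,\kappa(A,B).$$

(b) *If $A$ satisfies* (2.1) *for some $0<\delta\le1$ and nonnegative integers $u_v$:*

$$|(Ax^*)_v-b_v|\le u_v\quad\forall\,v\in V,\qquad\|Bx^*-c\|_\infty\le\frac{240}\delta\,\kappa(B).$$

*Moreover, for the right hand sides $Ax^*$ and $Bx^*$ in place of $b$ and $c$, the points $x^*$ and $(\lambda^*,\eta^*)$ solve the integer problem and the dual problem, and the two optimal values are equal.*

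**Proof.** Without the integer restriction, (1.1)–(1.2) is a feasible and bounded piecewise linear program. By linear programming duality it has an optimal solution $\xi$, the maximum of $G$ is attained, and $F(\xi)=\max G$. Put $y^*=A'\lambda^*+B'\eta^*$ and

$$\varphi_e(t)=f_e(t)+g_e(y_e^*)-ty_e^*\qquad(0\le t\le\mu_e).$$

The functions $\varphi_e$ are nonnegative, and $\sum_e\varphi_e(\xi_e)=F(\xi)-G(\lambda^*,\eta^*)=0$. Each $\varphi_e$ is linear between $\lfloor\xi_e\rfloor$ and $\lceil\xi_e\rceil$, so it vanishes at both of these integers. For an integer $x_e$, the equation $\varphi_e(x_e)=0$ is equivalent to the two inequalities in (1.3). Thus *every* rounding of $\xi$ lies between $0$ and $\mu$ and satisfies the multiplier condition.

Now translate by the integer vector $\lfloor\xi\rfloor$. This moves $\xi$ into the unit cube and keeps the right hand side of $Ax=b$ integral. Apply Lemma 4.1 in case (a), and Lemma 2.2 with Theorem 3.5 in case (b). After translating back, $\xi$ is a convex combination of roundings which meet the equations to the stated accuracy.

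The function $F$ is affine on the box spanned by the roundings of $\xi$. Hence one of the points in this combination, say $x^*$, has $F(x^*)\le F(\xi)=\max G$.

Finally, $\sum_e\varphi_e(x_e^*)=0$ says that $F(x^*)$ equals the dual objective value at $(\lambda^*,\eta^*)$ for the right hand sides $Ax^*$ and $Bx^*$. The last assertion follows by weak duality. □

For $I=\emptyset$, part (a) gives back the strong duality theorem of Gaffke and Pukelsheim (2007).

**Remark.** The elementary sign vectors cannot be avoided in part (a). Given such a vector $z$, choose $\mu_e=|z_e|$, $b=A\mu/2$, and $c=B\mu/2$. Then $b$ is an integer vector, since $A\mu\equiv Az$ modulo $2$. The only integer solutions of $0\le x\le\mu$, $Ax=b$ are $(\mu\pm z)/2$, and both have $\|Bx-c\|_\infty=\frac12\|Bz\|_\infty$. In particular, for a single side constraint the bound in (a) is optimal up to an absolute factor, for every totally unimodular $A$ and every row $B$.

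## 5 Matrix apportionment problems

Let $A$ be the vertex-edge incidence matrix of the bipartite graph whose edges are the cells in $E$. The elementary sign vectors of $\mathcal N(A)$ are the alternating cycles of this graph. These may be long, so $\kappa(A,B)$ may grow with the size of the table even if $\kappa(B)=1$. A tolerance of one seat in the column sums removes this dependence.

**Theorem 5.1** *Consider a matrix apportionment problem with side constraints which has a real feasible point. There is an integer table $x^*$ with $0\le x^*\le\mu$ which satisfies the multiplier condition and $F(x^*)\le\max G$, has exactly the prescribed row sums, misses each column sum by at most one, and satisfies*

$$\|Bx^*-c\|_\infty\le1440\,\kappa(B).$$

**Proof.** Take $u_v=0$ for the row sums and $u_v=1$ for the column sums. The left hand side of (2.1) equals $\frac12+\frac13$. So Theorem 4.2(b) applies with $\delta=\frac16$. □

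For instance, suppose that the side constraints prescribe the totals of groups of cells, and that no cell belongs to more than $t$ groups. Then every group total is met to within $1440\sqrt t$, however many rows, columns, and groups there are.

The following example shows that the tolerance of one seat is needed. That two exact directions may force large deviations in a third was noted by Cembrano, Correa, and Verdugo (2022).

**Example 5.2**
Let $n$ be even, and let $E$ consist of the cells $(j,j)$ and $(j,j+1)$ of an $n\times n$ table, with indices taken modulo $n$. Let all row sums, column sums, and cell bounds be equal to one. Require that the diagonal receive $n/2$ seats, so that $\kappa(B)=1$.

The point with all components equal to $\frac12$ is feasible. Exactly two integer tables have the prescribed row and column sums. They put $0$ and $n$ seats on the diagonal, so both miss the side constraint by $n/2$. □

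## 6 Multiway apportionment problems

We return to the marginals (1.4). Some directions may be given small tolerances, as in (1.5). The remaining directions are treated as side constraints, and their tolerances enter through their squares.

**Theorem 6.1** *Let $u_1,\dots,u_d$ be nonnegative integers.*

(a) *The vector $(u_1,\dots,u_d)$ is attainable if, for some subset $L\subseteq\{1,\dots,d\}$,*

$$\delta=1-\sum_{l\in L}\frac1{u_l+2}>0\qquad\text{and}\qquad\sum_{l\notin L}\frac1{(u_l+1)^2}<\Big(\frac\delta{240}\Big)^2.$$

(b) *It is not attainable if $\sum_{l=1}^d(u_l+1)^{-2}\ge10$, or if $d\ge3$ and two of the $u_l$ are zero. In both cases there is a counterexample with all cell bounds equal to one.*

**Proof.** **1.** To prove (a), let $A$ consist of the equations (1.4) with $l\in L$. Let $B$ consist of the other equations, those of direction $l$ being divided by $u_l+1$. Then (2.1) holds, and $\kappa(B)<\delta/240$. Theorem 4.2(b) gives a point $x^*$ which respects the tolerances for $l\in L$ and has $\|Bx^*-c\|_\infty<1$. For $l\notin L$ its deviations are integers of absolute value less than $u_l+1$, so these tolerances are respected too.

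**2.** Suppose that $d\ge3$ and, say, $u_1=u_2=0$. Take Example 5.2 with $n>2u_3$. Let the third direction distinguish the diagonal cells from the others, and let every further direction have a single class. No integer point within the cell bounds meets the tolerances.

**3.** Suppose that $\sum_lt_l^{-2}\ge10$, where $t_l=u_l+1$. Then $d\ge10$. Let $n$ be a large common multiple of the numbers $s_l=8t_l^2$. Independently for each $l$, choose a uniformly random partition of $\{1,\dots,n\}$ into blocks of size $s_l$. Call $z\in\{0,1\}^n$ *$l$-balanced* if its sum over every block of the $l$-th partition differs from $s_l/2$ by at most $u_l$.

Fix $l$ and omit it from the notation. By Stirling's bounds, a binomial variable with $s$ trials and any success probability takes a value $j$ with $0<j<s$ with probability at most

$$\Big(\frac s{2\pi j(s-j)}\Big)^{1/2}.$$

If $|j-s/2|\le u$, then $j$ and $s-j$ are both at least $2t(2t-1)$, and this bound is at most $1/(\sqrt\pi\,(2t-1))$. There are $2t-1$ such values of $j$. Their total probability is therefore at most $\pi^{-1/2}$.

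Now fix $z$ with $k$ ones. A uniformly permuted copy of $z$ is distributed as $n$ independent Bernoulli variables with parameter $k/n$, conditioned on having sum $k$. The conditioning event has probability at least $1/(n+1)$, because $k$ is a mode of the sum. Hence $z$ is $l$-balanced with probability at most $(n+1)\,\pi^{-n/(2s_l)}$.

The expected number of vectors which are $l$-balanced for all $l$ is thus at most

$$2^n(n+1)^d\,\pi^{-\frac n{16}\sum_lt_l^{-2}}\le(n+1)^d\big(2\pi^{-5/8}\big)^n.$$

This tends to zero, since $\pi^5>2^8$. The expected number of pairs of elements which share a block in all $d$ partitions is $O(n^{2-d})$, and it tends to zero too. So for large $n$ there are partitions for which neither such a vector nor such a pair exists.

Take for $V_l$ the set of blocks of the $l$-th partition, and identify each element of $\{1,\dots,n\}$ with the $d$-tuple of its blocks. This gives a set $E$ of $n$ distinct cells. Put $\mu_e=1$ for all $e$, and $b_v=s_l/2$ for $v\in V_l$. The point with all components equal to $\frac12$ is feasible, but no integer point within the cell bounds meets the tolerances. □

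**Corollary 6.2** *Let $d\ge3$. The smallest integer $u(d)$ for which $(u(d),\dots,u(d))$ is attainable satisfies*

$$\sqrt{d/10}-1<u(d)\le240\sqrt d.$$

*Moreover, $(0,1,u,\dots,u)$ is attainable for $u=\lfloor1440\sqrt{d-2}\rfloor$, whereas $(0,0,u,\dots,u)$ is not attainable for any $u$.*

**Proof.** For the two attainability claims use Theorem 6.1(a), first with $L=\emptyset$ and all tolerances equal to $\lfloor240\sqrt d\rfloor$, and then with $L=\{1,2\}$. The other claims follow from Theorem 6.1(b). □

For comparison, condition (1.5) requires $u\ge d-2$ for the vector $(u,\dots,u)$, and $u\ge6d-14$ for the vector $(0,1,u,\dots,u)$. By Theorem 6.1(b), the order $\sqrt d$ is the best possible for both.

## References

Balinski, M.L.; Demange, G. (1989): Algorithms for proportional matrices in reals and integers. *Mathematical Programming* **45**, 193-210.

Bansal, N. (2019): On a generalization of iterated and randomized rounding. In: *Proceedings of the 51st ACM Symposium on Theory of Computing*.

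Bansal, N.; Dadush, D.; Garg, S. (2016): An algorithm for Komlós conjecture matching Banaszczyk's bound. In: *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*.

Bansal, N.; Laddha, A.; Vempala, S. (2022): A unified approach to discrepancy minimization. In: *Proceedings of APPROX/RANDOM 2022*.

Beck, J.; Fiala, T. (1981): "Integer-making" theorems. *Discrete Applied Mathematics* **3**, 1-8.

Cembrano, J.; Correa, J.; Verdugo, V. (2022): Multidimensional political apportionment. *Proceedings of the National Academy of Sciences* **119**, e2109305119.

Cembrano, J.; Moraga, A.; Verdugo, V. (2025): Near-feasible fair allocations in two-sided markets. arXiv:2506.01178.

Frank, A.; Murota, K. (2022): A discrete convex min-max formula for box-TDI polyhedra. *Mathematics of Operations Research* **47**, 1026-1047.

Gaffke, N.; Pukelsheim, F. (2007): Vector and matrix apportionment problems and separable convex integer optimization. Preprint 006/2007, Institut für Mathematik, Universität Augsburg.

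Guo, S.; Fang, E.X.; Lu, J. (2026a): Vector balancing via directional total variation. Preprint.

Guo, S.; Fang, E.X.; Lu, J. (2026b): Vector balancing in polynomial time. Preprint.

Király, T.; Lau, L.C.; Singh, M. (2012): Degree bounded matroids and submodular flows. *Combinatorica* **32**, 703-720.

Li, X. (2026): Fast spectral signing for vector balancing. Preprint.

Lovász, L.; Spencer, J.; Vesztergombi, K. (1986): Discrepancy of set-systems and matrices. *European Journal of Combinatorics* **7**, 151-160.

Murota, K.; Tamura, A. (2022): Discrete Fenchel duality for a pair of integrally convex and separable convex functions. *Japan Journal of Industrial and Applied Mathematics* **39**, 599-630.

Rockafellar, R.T. (1969): The elementary vectors of a subspace of $R^N$. In: Bose, R.C.; Dowling, T.A. (eds): *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, pp. 104-127.

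Schrijver, A. (1999): *Theory of Linear and Integer Programming.* Wiley, New York.
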